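\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Gup}{\overline{\mathcal G}}
\newcommand{\Glo}{\underline{\mathcal G}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\aU}{\mathsf U}
\newcommand{\aD}{\mathsf D}
\newcommand{\aL}{\mathsf L}
\newcommand{\aR}{\mathsf R}

\title{The limit of correlated optimin in generic two-player stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlated optimin of \citet{seven2026} extends the value of a zero-sum game to general games. We prove a counterpart for it of the Bewley--Kohlberg limit theorem. Consider a finite two-player stochastic game with observed states and actions, in which a mediator recommends actions stage by stage. For every transition law and almost every payoff function, the set of payoff vectors that can be guaranteed against strictly profitable deviations converges as the horizon grows. For these payoffs, finite-horizon and discounted games have the same limit, the limit is stable under payoff perturbations, and it contains every uniform equilibrium payoff. We describe the limit without reference to a horizon, using stationary play and the limit values of auxiliary zero-sum games. The genericity assumption cannot be dropped, and the corresponding statement for correlated equilibrium fails on an open set of payoffs. If one row of Seven's $2\times2$ example is made absorbing, the correlated equilibrium payoff is inefficient at every finite horizon, whereas the guarantees approach the efficient individually rational payoffs. JEL: C72, C73, D81
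\end{abstract}

\noindent\emph{Keywords}: Correlated optimin, stochastic games, limit value, correlated equilibrium

\section{Introduction}

In a finite zero-sum stochastic game, it does not matter in the limit how patience is modelled. \citet{bk1976} proved that the values of the $T$-stage games and of the discounted games converge, and that the two limits agree. Equilibrium, the usual extension of the value to general games, loses this property. In the prisoner's dilemma, every finite repetition unravels, even with a mediator, while patient discounting players can cooperate. So on an open set of payoffs, even the Pareto frontiers of the equilibrium payoffs have different limits. \citet{rz2020} showed that discounted Nash equilibrium payoffs need not converge at all, and that this failure can survive payoff perturbations. Convergence is known for stationary equilibria \citep{rz2020}, and under assumptions that make the initial state irrelevant \citep{dutta1995,fy2011,hstv2011}.

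The optimin criterion of \citet{ismail2025} is another extension of the value. In its correlated form, due to \citet{seven2026}, a mediator issues private recommendations. Each player asks how little she could receive by obeying, if the opponent disobeys only when this is strictly profitable given his recommendation. A correlated optimin makes these guarantees Pareto optimal. Seven shows that the concept returns the value in zero-sum games and can match any correlated equilibrium payoff.

We ask whether this extension of the value keeps the property that equilibrium loses. We consider finite two-player stochastic games and a mediator who recommends actions one stage at a time. With a single stage, our definition is Seven's.

Theorem~\ref{thm:main} gives a positive answer for every transition law and almost every payoff function. The sets of guaranteed payoffs converge, finite-horizon and discounted games share the limit, and convergence persists if the payoffs are perturbed by amounts that vanish as the horizon grows. Absorbing states and other irreversible transitions are allowed. No tolerance is built into the incentives: a deviation counts however small its gain. The theorem also identifies the limit, as the set of guarantees in a horizon-free model where moves are instantaneous and time passes only during stationary play. For the same payoff functions, every uniform equilibrium payoff and every limit of discounted equilibrium payoffs is approximately guaranteed by a correlated optimin of each sufficiently long finite game (Corollary~\ref{cor:dom}).

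Seven's example illustrates the difference between the concepts. Make its second row absorbing:
\begin{equation}\label{eq:sorin}
\begin{array}{c|cc}
 & \aL & \aR\\ \hline
\aU & (0,1) & (1,0)\\
\aD & (1,0)^* & (0,2)^*
\end{array}
\end{equation}
A star means that the payoff is repeated at all later stages. This is the game of \citet{sorin1986}, whose uniform equilibrium payoffs form the efficient segment
\[
\Sigma=\{(z,2-2z):\tfrac12\le z\le\tfrac23\}.
\]
At every finite horizon, the only correlated equilibrium payoff is $(\frac12,\frac23)$. With one stage, Seven finds the correlated optimin guarantee $(\frac8{15},\frac7{10})$. We show that the limit of the guarantee sets has Pareto frontier exactly $\Sigma$.

The proof has three parts. First, the harm that a profitable deviation can cause is measured by zero-sum games with payoffs $pu_j-(1-p)u_i$. This uses a separation argument of the kind in \citet{carroll2015}. It refines the minmax threat, the case $p=1$, on which \citet{solan2001} and \citet{sv2002} base correlated equilibria of stochastic games. Second, the payoff stream of any plan in a long game can be reproduced by stationary pauses that create almost no new incentive to do harm. Pauses can be stretched to fit any longer horizon. Third, these steps produce small errors, which matter because the guarantee is discontinuous. A small amount of mutual altruism absorbs them. Altruism moves the guarantee sets monotonically, so at almost every payoff function it can be removed again.

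\section{Setup}

There are two players. Whenever one is called $i$, the other is called $j$. Fix a finite state set $S$, an initial state $s_1$, finite action sets $A_1,A_2$ with $A=A_1\times A_2$, and a transition law $q:S\times A\to\Delta(S)$. The payoff function $u:S\times A\to\R^2$ will vary. We extend $q$ and $u$ linearly to $\Delta(A)$. Norms of vectors are Euclidean, $\|u\|=\max_{s,a}\|u(s,a)\|$, and $\one=(1,1)$.

At stage $t$ the players choose an action profile $a^t$, and $s_{t+1}$ is drawn from $q(s_t,a^t)$. States and past actions are public. A \emph{horizon} is a sequence of weights $\theta$ of one of two forms:
\[
\theta_t=\tfrac1T\,1_{\{t\le T\}}\qquad\text{or}\qquad\theta_t=\lambda(1-\lambda)^{t-1}.
\]
The total payoff is $\sum_t\theta_tu(s_t,a^t)$, and $R_t=\sum_{n\ge t}\theta_n$ is the weight remaining at stage $t$. Limits as $\theta_1\to0$ are taken over both families together.

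We use the following theorem of \citet{bk1976}: in a zero-sum game of this kind, the value at each state converges as $\theta_1\to0$. Its limit is the \emph{limit value}. Values are $1$-Lipschitz in the payoff function, so the convergence is uniform on bounded sets of payoff functions.

\subsection{Plans and correlated equilibrium}

A \emph{plan} $P$ assigns a distribution on $A$ to each history of states, recommendations and actions. At every stage the mediator draws a profile from this distribution and tells each player her own component. Such stagewise mediation goes back to \citet{forges1986} and \citet{myerson1986}. Under obedience, we write the history as $h_t=(s_1,a^1,\dots,s_t)$ and the current distribution as $x_t$. A payoff vector is \emph{feasible} if it is the expected payoff of some plan under obedience.

A plan is an \emph{$\eps$-correlated equilibrium} if no player can gain more than $\eps$ in expectation by disobeying while the other obeys. For $\eps=0$ it is a \emph{correlated equilibrium}. Every $\eps$-Nash equilibrium induces an $\eps$-correlated equilibrium with the same payoff. A vector $g$ is a \emph{uniform equilibrium payoff} if, for every $\eps>0$, some strategy profile is an $\eps$-Nash equilibrium with payoff within $\eps$ of $g$ for all horizons with $\theta_1$ small enough.

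\section{Main definitions}

\subsection{Correlated optimin at a given horizon}

Let $I_t=(h_t,a_j^t)$ be an information set of player $j$ that has positive probability under obedience. A \emph{deviation at $I_t$} consists of an action $b\ne a_j^t$ and a behavior strategy for the later stages. It is \emph{admissible} if, conditional on $I_t$ and with $i$ obeying, it gives $j$ strictly more than obedience. An \emph{admissible rule} obeys until it first reaches one of a chosen collection of information sets, and there makes an admissible deviation. The collection may be empty. This combines Seven's profitability test with the form of deviation used by \citet{vsf2008}.

\begin{definition}[Correlated optimin]
The \emph{performance} $\pi_i(P)$ is the infimum of player $i$'s expected payoff when she obeys and $j$ uses an admissible rule. A \emph{correlated optimin} is a plan that is Pareto optimal for $\pi=(\pi_1,\pi_2)$. The \emph{guarantee set} is
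\[
\G_\theta(u)=\{g\in\R^2:g\le\pi(P)\text{ for some plan }P\}.
\]
\end{definition}

For $T=1$ this is the definition of \citet{seven2026}.

The performance can be written as a stopping problem. Let $\ell_i(I_t)$ be the supremum of zero and of the conditional expected losses that admissible deviations at $I_t$ inflict on $i$, relative to obedience. If $w$ is the expected payoff under obedience, then
\begin{equation}\label{eq:stop}
\pi_i(P)=w_i-\sup_\tau\E[\ell_i(I_\tau)],
\end{equation}
where $\tau$ ranges over the stopping times of $(I_t)$ and $\ell_i(I_\infty)=0$.

\subsection{The horizon-free model}

For $p\in[0,1]$ and $y\in\R^2$, put
\[
\varphi_{i,p}(y)=py_j-(1-p)y_i.
\]
Let $V^u_{i,p}(s)$ be the limit value at $s$ of the zero-sum game in which $j$ maximizes, and $i$ minimizes, the stage payoff $\varphi_{i,p}(u)$.

A \emph{position} of $j$ is a triple $\omega=(s,x,a_j)$, where $x\in\Delta(A)$ gives $a_j$ a positive marginal probability $x(a_j)$. If $j$ plays $b$ there, the next state has law $\mu_{\omega,b}=\sum_{a_i}x(a_i\mid a_j)\,q(s,a_i,b)$. Define
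\begin{equation}\label{eq:Phi}
\Phi_i^u(\omega;R,w,\ell)=\max_{b\ne a_j}\ \min_{p\in[0,1]}
\Big\{R\sum_{s'}\mu_{\omega,b}(s')V^u_{i,p}(s')-\varphi_{i,p}(w)-(1-p)\ell\Big\}.
\end{equation}
This function is nonincreasing in $\ell$. It is Lipschitz in $(u,R,w,\ell)$ on bounded sets, uniformly in $\omega$. If $j$ has only one action, conditions on $\Phi_i^u$ are void and terms involving it are omitted.

Let $\Lambda_i^u(\omega;R,w)$ be the least $\ell\ge0$ with $\Phi_i^u(\omega;R,w,\ell)\le0$. For $R\in[0,1]$ and $\|w\|\le\|u\|$, taking $p=0$ shows that $\Lambda_i^u\le2\|u\|$. It represents the loss to which $i$ is exposed when time $R$ remains and obedience yields the remaining payoff $w$.

A \emph{loop} $c=(C,\xi)$ consists of a nonempty set $C\subseteq S$ and a map $\xi:C\to\Delta(A)$ such that $C$ is closed and irreducible for the Markov chain $q(s,\xi(s))$. Its long-run average payoff is $u(c)$. Its positions are those of the form $(s,\xi(s),a_j)$ with $s\in C$.

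A \emph{schedule} has finitely many steps $t=1,\dots,m$. As a function of $h_t=(s_1,a^1,\dots,s_t)$, step $t$ specifies two things.
\begin{itemize}
\item A \emph{pause} of duration $d_t\ge0$. If $d_t>0$, it is spent in a loop $c_t$ containing $s_t$, pays $d_tu(c_t)$, and ends at $s_t$.
\item A \emph{move} $x_t\in\Delta(A)$, which takes no time and pays nothing. The profile $a^t$ is drawn from $x_t$, and $s_{t+1}$ from $q(s_t,a^t)$.
\end{itemize}
The durations sum to at most one along every history. The time and payoff remaining before step $t$ are
\[
r_t=1-\sum_{n<t}d_n,\qquad U_t=\sum_{n=t}^md_nu(c_n).
\]

Player $j$ has two opportunities at step $t$. In the pause, knowing $h_t$, he can inflict the loss
\[
\sup_{\omega,\,d}\ \Lambda_i^u\big(\omega;\ r_t-d,\ \E[U_t\mid h_t]-d\,u(c_t)\big),
\]
where $\omega$ ranges over his positions in $c_t$ and $d\in[0,d_t]$. This loss is zero if $d_t=0$. At the move, knowing $I_t=(h_t,a^t_j)$, he can inflict the loss
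\[
\Lambda_i^u\big((s_t,x_t,a^t_j);\ r_{t+1},\ \E[U_{t+1}\mid I_t]\big).
\]
Let $L_i^*$ be the largest expected loss he can inflict by stopping at one opportunity. It is the value of a finite optimal stopping problem. The \emph{guarantee} of the schedule is $\E[U_1]-L^*$.

\begin{definition}[Horizon-free guarantee set]
The set $\G^*(u)$ consists of the vectors $g$ such that, for every $\eps>0$, some schedule has guarantee at least $g-\eps\one$ and expected unused time $\E[r_{m+1}]\le\eps$.
\end{definition}

The set $\G^*(u)$ is closed. It will turn out to be the limit of $\G_\theta(u)$ for almost every $u$.

\section{Main results}

We begin with a fixed horizon. Let $v^\theta$ be the vector of minmax values at $s_1$.

\begin{proposition}[Existence and bounds]\label{prop:basic}
For every $\theta$ and $u$:
\begin{enumerate}
\item[(a)] every point of $\G_\theta(u)$ is weakly dominated by the performance of a correlated optimin;
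\item[(b)] $\G_\theta(u)$ contains every correlated equilibrium payoff;
\item[(c)] every point of $\G_\theta(u)$ is weakly dominated by a feasible payoff $y\ge v^\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We adapt Seven's argument. Plans form a compact space in the product topology. Discarding the deviations of an admissible rule that start after stage $n$ changes the payoff by at most $2\|u\|R_{n+1}$. Hence $\pi_i$ is an infimum over rules that start deviating at only finitely many information sets. Such a rule is admissible on an open set of plans, and its payoff is continuous in the plan. So $\pi_i$ is upper semicontinuous. A maximizer of $\pi_1+\pi_2$ on the compact set $\{P:\pi(P)\ge g\}$ is a correlated optimin.

(b) A correlated equilibrium has no admissible deviation.

(c) Let $w\ge\pi(P)$ be the obedient payoff of $P$. If $w\ge v^\theta$, take $y=w$. Otherwise, say $w_j<v_j^\theta$. Take a pure best reply of $j$ to $P$, and replace each of its first deviations that is not strictly profitable by permanent obedience. The result is an admissible rule that is still a best reply. Its payoff $y$ is feasible, with $y_j\ge v_j^\theta>\pi_j(P)$ and $y_i\ge\pi_i(P)$. If $y_i\ge v_i^\theta$, we are done. If not, then $\pi(P)\le v^\theta$, and any Nash equilibrium payoff will do.
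\end{proof}

In a zero-sum game, parts (b) and (c) show that the value determines $\G_\theta(u)$. Convergence of the guarantee sets is then the Bewley--Kohlberg theorem.

\subsection{Deviations, altruism and loops}

\begin{lemma}[A single deviation]\label{lem:single}
On any bounded set of payoff functions, there are numbers $\rho(\theta)$, tending to zero with $\theta_1$, with the following property. Let $I_t$ be an information set of $j$ that is reached under obedience to a plan. Let $\omega=(s_t,x_t,a_j^t)$, $w=\E[\sum_{n\ge t}\theta_nu(s_n,a^n)\mid I_t]$ and $\ell\ge0$.
\begin{enumerate}
\item[(i)] If $\ell_i(I_t)\le\ell$, then $\Phi^u_i(\omega;R_t,w,\ell)\le\rho(\theta)$.
\item[(ii)] If $\Phi^u_i(\omega;R_t,w,\ell)\le-\rho(\theta)$, the plan can be changed, only after a first deviation by $j$ at $I_t$, so that $\ell_i(I_t)\le\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the zero-sum game with payoff $\varphi_{i,p}(u)$ and weights $(\theta_n)_{n>t}$. Its value differs from $R_tV^u_{i,p}$ by $o(1)$, uniformly in $t$, $p$, $u$ and the state. Indeed, if $R_{t+1}<\sqrt{\theta_1}$, both quantities are small. Otherwise the weights are $R_{t+1}$ times a horizon whose first weight is at most $\sqrt{\theta_1}$. Let $\rho(\theta)$ bound this difference plus $\theta_1\|u\|$.

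Fix $b\ne a_j^t$, and write $\bar V_p=R_t\sum_{s'}\mu_{\omega,b}(s')V^u_{i,p}(s')$. Let $Y$ be the set of conditional expected payoffs from stage $t$ onward of the deviations that begin with $b$. By Kuhn's theorem, $Y$ is convex.

(i) The set $Y$ misses the open quadrant $\{y:y_j>w_j,\ y_i<w_i-\ell\}$. Separating the two sets gives $p\in[0,1]$ with
\begin{equation}\label{eq:sep}
\varphi_{i,p}(y)\le\varphi_{i,p}(w)+(1-p)\ell\qquad\text{for all }y\in Y.
\end{equation}
By playing optimally in the zero-sum game from stage $t+1$, player $j$ obtains $\varphi_{i,p}(y)\ge\bar V_p-\rho(\theta)$. The claim follows.

(ii) Let $p$ attain the minimum in \eqref{eq:Phi} for this $b$. After the deviation, let the mediator draw $i$'s recommendations from her optimal strategy in the zero-sum game, and give $j$ a constant recommendation. Then $\varphi_{i,p}(y)\le\bar V_p+\rho(\theta)$ on $Y$, so \eqref{eq:sep} holds. If $y_j>w_j$, then \eqref{eq:sep} forces $p<1$ and $y_i\ge w_i-\ell$.
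\end{proof}

The response to a deviation need not be the harshest one. Player $i$'s guarantee includes the cost of responding, and $p$ balances deterrence against self-protection.

The two parts of Lemma~\ref{lem:single} leave a gap of size $2\rho(\theta)$. When $p=1$, raising $\ell$ does not close it. We close it by changing the payoffs. For $\eta\in\R$, let
\[
M_\eta=\begin{pmatrix}\cosh\eta&\sinh\eta\\ \sinh\eta&\cosh\eta\end{pmatrix}.
\]
Then $M_\eta M_{\eta'}=M_{\eta+\eta'}$ and $\det M_\eta=1$. For $\eta>0$, each player in the game $M_\eta u$ puts positive weight on the other's payoff, and
\begin{equation}\label{eq:mono}
M_\eta w-L\ \ge\ M_\eta(w-L)\qquad\text{for all }L\in\R^2_+.
\end{equation}

\begin{lemma}[Altruism absorbs errors]\label{lem:alt}
Fix $u$ and $\eta>0$. There is a constant $K$ with the following property. Let $\delta>0$, $\ell\ge0$ and $R,R'\in[0,1]$. Suppose that $\Phi_i^u(\omega;R,w,\ell)\le\delta$, and that $u'$, $R'$, $w'$ are within $\delta$ of $M_\eta u$, $R$, $M_\eta w$ respectively. Then
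\[
\Phi_i^{u'}(\omega;R',w',\ell+K\delta)\le-\delta.
\]
\end{lemma}

\begin{proof}
Fix $b$, and let $p$ attain the minimum in \eqref{eq:Phi}. Put $p'=e^{-\eta}(p\cosh\eta+(1-p)\sinh\eta)$. Then
\[
1-p'=e^{-\eta}\big((1-p)\cosh\eta+p\sinh\eta\big)\ \ge\ e^{-\eta}\max\{1-p,\ \sinh\eta\}.
\]
Direct computation gives $\varphi_{i,p'}(M_\eta y)=e^{-\eta}\varphi_{i,p}(y)$, and hence $V_{i,p'}^{M_\eta u}=e^{-\eta}V^u_{i,p}$. Evaluate the expression in braces in \eqref{eq:Phi} at $p'$ and $(M_\eta u,R,M_\eta w,\ell+K\delta)$. It is at most $\delta-K\delta e^{-\eta}\sinh\eta$. Passing to $(u',R',w')$ adds at most $(2+\|M_\eta u\|)\delta$. A large enough $K$ gives the result.
\end{proof}

The next lemma replaces the stages of a plan by loops. Fix $u$ and a compact set $Z$ of triples $z=(R,w,L)\in[0,1]\times\R^2\times\R_+^2$. Define
\[
e(s,x,z)=\sum_{i=1,2}\ \sum_{a_j:\,x(a_j)>0}x(a_j)\,\max\big\{0,\Phi_i^u((s,x,a_j);R,w,L_i)\big\}.
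\]
The function $e$ is continuous, because $\Phi_i^u$ is bounded, and is continuous where $x(a_j)>0$. Call a loop \emph{$\eps$-safe at $z$} if $\Phi_i^u(\omega;R,w,L_i)<\eps$ for both $i$ and all positions $\omega$ of $j$ in the loop. For a fixed loop this is an open condition on $z$.

To keep track of time as well as payoffs, put $f=(1,u)$ and $f(c)=(1,u(c))$. The symbol $\varnothing$ stands for no loop, with $f(\varnothing)=0$.

\begin{lemma}[Tracking by safe loops]\label{lem:loops}
Take a sequence of horizons with $\theta_1\to0$. For each, take a plan and functions $z_t=z_t(h_t)\in Z$ such that, under obedience,
\begin{equation}\label{eq:slow}
\E\sum_t\theta_t\big(\|z_{t+1}-z_t\|+e(s_t,x_t,z_t)\big)\longrightarrow0.
\end{equation}
For every $\eps>0$ there are choices $c_t=c_t(h_t)$, each either $\varnothing$ or a loop that contains $s_t$ and is $\eps$-safe at $z_t$, such that
\[
D_t=\sum_{n<t}\theta_n\big(f(s_n,a^n)-f(c_n)\big)
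\qquad\text{satisfies}\qquad\E\sup_t\|D_t\|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
We choose the loops by the steering rule of \citet{blackwell1956}, and analyze them by averaging over occupation measures, as in \citet{kurtz1992}.

The vectors $D_t$ stay in a fixed closed ball. For $D$ in this ball, let $F(s,z,D)$ be the supremum of $\langle D,f(c)\rangle$ over $c=\varnothing$ and the loops containing $s$ that are $\eps$-safe at $z$. The function $F$ is bounded. It is lower semicontinuous, since safety is an open condition. Choose $c_t$ recursively so that
\[
\langle D_t,f(c_t)\rangle\ge F(s_t,z_t,D_t)-\theta_1.
\]

Fix $\delta>0$, and let $\tau$ be the first $t$ with $\|D_t\|>\delta$. Define a measure of mass at most one by
\[
\nu_\theta(B)=\E\sum_{t<\tau}\theta_t\,1_B(s_t,x_t,z_t,D_t).
\]
Expanding $\|D_{t+1}\|^2$, conditioning on $h_t$ and summing gives
\begin{equation}\label{eq:black}
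\delta^2\Pr(\tau<\infty)\le2\int\big[\langle D,f(s,x)\rangle-F(s,z,D)\big]\,d\nu_\theta+O(\theta_1).
\end{equation}
The measures live on a compact space, and the integrand is bounded and upper semicontinuous. It therefore suffices to show that the integral is nonpositive under every weak limit point $\nu$ of $(\nu_\theta)$.

By \eqref{eq:slow}, $\int e\,d\nu=0$. Let $\chi(z,D)$ be Lipschitz and let $s'\in S$. Then
\[
\int\chi\,\big[q(s'\mid s,x)-1_{\{s=s'\}}\big]\,d\nu_\theta
=\E\sum_{t<\tau}\theta_t\chi(z_t,D_t)\big(1_{\{s_{t+1}=s'\}}-1_{\{s_t=s'\}}\big).
\]
Sum by parts. The weights are nonincreasing and $\|D_{t+1}-D_t\|=O(\theta_1)$, so the right side is $O(\theta_1+\E\sum_t\theta_t\|z_{t+1}-z_t\|)$. This tends to zero. Consequently, for $\nu$-almost every $(z,D)$, the conditional law $\zeta$ of $(s,x)$ is carried by the compact set $\{e(\cdot,\cdot,z)=0\}$ and is \emph{invariant}: the next state has the same law as the current one.

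Fix such a pair $(z,D)$. Apply Carath\'eodory's theorem at each state to the conditional mean of $x$. This replaces $\zeta$ by a finitely supported law on the same set, and preserves the state marginal, invariance and the mean of $f$.

A finitely supported invariant law is a mixture of stationary laws of loops. To see this, select for each state of positive mass one pair $(s,x)$ in the support. By invariance, these states are closed under the selected transitions, so they contain a recurrent class. Subtract the largest possible multiple of its stationary law. The remainder is invariant and has smaller support, and we repeat.

Each loop $c$ in the mixture is $\eps$-safe at $z$, because $e=0$ on it. Thus $\langle D,f(c)\rangle\le F(s,z,D)$ at every state $s$ of $c$. Averaging gives $\int[\langle D,f\rangle-F]\,d\zeta\le0$, and integrating over $(z,D)$ gives the same inequality for $\nu$. By \eqref{eq:black}, $\Pr(\tau<\infty)\to0$. Since $\delta$ is arbitrary and the $D_t$ are bounded, the lemma follows.
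\end{proof}

The lemma imposes no recurrence assumption on the game. Stages that cannot be matched by a safe loop are skipped, and the first coordinate of $D_t$ shows that their total weight vanishes.

\subsection{From plans to schedules and back}

Let $\Gup(u)$ be the set of limits of vectors $g'\in\G_\theta(u')$ along sequences with $\theta_1\to0$ and $u'\to u$. Let $\Glo(u)$ be the set of $g$ such that, for every $\eps>0$, we have $g-\eps\one\in\G_\theta(u')$ whenever $\theta_1$ and $\|u'-u\|$ are small enough. These are the upper and lower limits of the guarantee sets, and $\Glo(u)\subseteq\Gup(u)$.

In the next two proofs, the constants in $O(\cdot)$ depend only on the game and on $\eta$. We use Doob's inequality in the following form: if $X\ge0$, then along any filtration, $\E[X\mid\cdot\,]$ ever exceeds $\eps$ with probability at most $\E[X]/\eps$.

\begin{proposition}[From plans to schedules]\label{prop:down}
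For every $u$ and $\eta>0$, $\ M_\eta\Gup(u)\subseteq\G^*(M_\eta u)$.
\end{proposition}

\begin{proof}
Let $g\in\Gup(u)$ and $\eps>0$. Take a sequence of horizons, payoffs $u'\to u$ and plans with $\theta_1\to0$ and $\liminf\pi(P)\ge g$.

For each $i$, consider the filtration $h_1,I_1,h_2,I_2,\dots$, where $I_t=(h_t,a_j^t)$. Let $w(h_t)$ and $w(I_t)$ be the conditional expectations of $\sum_{n\ge t}\theta_nu'(s_n,a^n)$. Let $L_i(h_t)$ and $L_i(I_t)$ be the conditional values of the stopping problem in \eqref{eq:stop}, restricted to $\tau\ge t$. Then $L_i$ is a bounded nonnegative supermartingale, $L_i(I_t)\ge\ell_i(I_t)$, and
\[
\pi(P)=w(h_1)-L(h_1).
\]
Also, $w$ plus the payoff already received is a bounded martingale.

A supermartingale $X$ with values in $[0,B]$ has expected sum of squared increments at most $B^2$, as one sees by expanding the increments of $(B-X)^2$. Since $\sum_t\theta_t^2\le\theta_1$, the Cauchy--Schwarz inequality gives, for $z_t=(R_t,w(h_t),L(h_t))$,
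\begin{equation}\label{eq:qv}
\E\sum_t\theta_t\big(\|z_{t+1}-z_t\|+\|w(I_t)-w(h_t)\|+|L_i(I_t)-L_i(h_t)|\big)=O(\sqrt{\theta_1}).
\end{equation}
By Lemma~\ref{lem:single}(i) and $u'\to u$,
\begin{equation}\label{eq:move}
\Phi_i^u\big((s_t,x_t,a_j^t);R_t,w(I_t),L_i(I_t)\big)\le o(1),
\end{equation}
uniformly over information sets. As $\Phi_i^u$ is Lipschitz, \eqref{eq:qv} and \eqref{eq:move} imply \eqref{eq:slow}. Let $c_t$ and $D_t$ be given by Lemma~\ref{lem:loops}.

Choose $m$ with $R_{m+1}\le\theta_1$. Form the schedule with $m$ steps that has the plan's moves $x_t$ and the loops $c_t$. Set $d_t=\theta_t$ if $c_t\ne\varnothing$, and $d_t=0$ otherwise. Its histories have the same law as those of the plan under obedience. Put $X=\sup_t\|D_t\|$. For $t\le m+1$,
\[
|r_t-R_t|\le X,\qquad\Big\|U_t-\sum_{n\ge t}\theta_nu'(s_n,a^n)\Big\|\le2X+o(1).
\]
In particular, $\E[r_{m+1}]\to0$ and $\E[U_1]-w(h_1)\to0$.

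By Doob's inequality, outside an event of vanishing probability, $\E[X\mid\cdot\,]\le\eps$ along the whole filtration. Outside that event, and far enough along the sequence, the schedule's remaining time and expected remaining payoff are within $O(\eps)$ of $(R_t,w(h_t))$ throughout pause $t$. At move $t$ they are within $O(\eps)$ of $(R_t,w(I_t))$.

Now evaluate the schedule with the payoffs $M_\eta u$, and apply Lemma~\ref{lem:alt} with $\delta=O(\eps)$. By safety, the loss at pause $t$ is at most $L_i(h_t)+O(\eps)$. By \eqref{eq:move}, the loss at move $t$ is at most $L_i(I_t)+O(\eps)$. On the exceptional event, losses are bounded. Optional stopping therefore gives $L_i^*\le L_i(h_1)+O(\eps)$. By \eqref{eq:mono}, the guarantee of the schedule is eventually at least
\[
M_\eta w(h_1)-L(h_1)-O(\eps)\one\ \ge\ M_\eta\pi(P)-O(\eps)\one\ \ge\ M_\eta g-O(\eps)\one.
\]
Since $\eps$ is arbitrary, $M_\eta g\in\G^*(M_\eta u)$.
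\end{proof}

Every stage of the plan survives as a move, so rare and irreversible transitions keep their exact probabilities. Only the payoffs are transferred to the pauses.

\begin{proposition}[From schedules to plans]\label{prop:up}
For every $u$ and $\eta>0$, $\ M_\eta\G^*(u)\subseteq\Glo(M_\eta u)$.
\end{proposition}

\begin{proof}
Let $g\in\G^*(u)$ and $\eps\in(0,1)$. Fix a schedule with guarantee at least $g-\eps\one$ and $\E[r_{m+1}]\le\eps^2$. Let $\|u'-M_\eta u\|\le\eps$. We index the steps of the schedule by $t$ and the stages of the game by $n$.

\emph{Obedient play.} At step $t$, if $d_t>0$, the mediator follows the loop $c_t$. The pause ends as soon as its stages have total weight at least $(1-\eps^2)d_t$ and the state is again the one at which it began. The mediator then uses one stage to carry out the move $x_t$. After step $m$, recommendations are arbitrary.

Each stage up to the last move corresponds to a point of the schedule. A stage in pause $t$, reached after weight $d'$ of that pause has elapsed, corresponds to the time $d=\min\{d',d_t\}$ in the pause. We may generate the play by first drawing the whole history of the schedule and then running the pauses with independent randomness. About that history, player $j$ knows exactly $h_t$ during pause $t$, and exactly $I_t$ at move $t$. Hence the conditional value of the schedule's stopping problem, read at the current point, is a supermartingale for his information in the game.

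\emph{Accuracy.} For a loop $c=(C,\xi)$, irreducibility gives a function $\beta:C\to\R^2$ with
\[
u(s,\xi(s))-u(c)=\beta(s)-\sum_{s'}q(s'\mid s,\xi(s))\beta(s').
\]
Within a pause, the weighted partial sums of the stage payoff minus $u(c)$ are thus a martingale plus a telescoping term. Both tend to zero in probability, uniformly over the pause, because $\sum_n\theta_n^2\le\theta_1$ and the weights are nonincreasing. The schedule uses finitely many loops, and their hitting times have finite means. So the total weight spent on returns and moves also tends to zero in probability.

Therefore, with probability tending to one, all $m$ steps are completed, and the accumulated weight and $u$-payoff stay within $O(\eps^2)$ of those of the schedule. The weight left after step $m$ is then $r_{m+1}+O(\eps^2)$. Let $X$ be the supremum, over stages up to the last move, of the distance between the realized remaining weight and $u$-payoff in the game and those at the corresponding point of the schedule. For all sufficiently small $\theta_1$, we have $\E[X]=O(\eps^2)$.

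\emph{Deviations.} Call an information set $J$ of player $j$, up to the last move, \emph{good} if $\E[X\mid J]\le\eps$. By Doob's inequality, one that is not good is reached with probability $O(\eps)$. At a good $J$, let $\ell$ be the loss at the corresponding opportunity of the schedule. Then $\Phi_i^u\le0$ at the current position, with loss $\ell$ and the schedule's remaining time and expected payoff. By Lemma~\ref{lem:alt}, $\Phi_i^{u'}\le-\eps$ with loss $\ell+O(\eps)$ and the game's remaining weight and expected $u'$-payoff. Once $\rho(\theta)\le\eps$, Lemma~\ref{lem:single}(ii) lets us define the plan after deviations at $J$ so that $\ell_i(J)\le\ell+O(\eps)$.

Do this for both players and all good information sets. The changes concern disjoint sets of histories and do not affect obedient play. Deviations after step $m$ cause an expected loss of $O(\eps^2)$, because of the small weight remaining. By optional stopping, the supremum in \eqref{eq:stop} is at most $L_i^*+O(\eps)$. Using \eqref{eq:mono}, the performance in the game $u'$ is at least
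\[
M_\eta\E[U_1]-L^*-O(\eps)\one\ \ge\ M_\eta g-O(\eps)\one.
\]
This holds for all sufficiently small $\theta_1$ and all $u'$ within $\eps$ of $M_\eta u$.
\end{proof}

\subsection{The limit theorem}

\begin{theorem}[Limit of correlated optimin]\label{thm:main}
Fix the finite state and action sets, the initial state and the transition law of a two-player stochastic game. There is a set $\mathcal N$ of payoff functions, a countable union of closed Lebesgue-null sets, such that for every $u\notin\mathcal N$,
\[
\G_\theta(u')\longrightarrow\G^*(u)\qquad\text{in Hausdorff distance, as }\theta_1\to0\text{ and }u'\to u.
\]
In particular, for such $u$ the guarantee sets of the $T$-stage games and of the discounted games converge to the same limit. Moreover, for every $u$, we have $M_\eta u\notin\mathcal N$ for all but countably many $\eta\in\R$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:down} and~\ref{prop:up}, each applied with $\eta/2$, give
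\begin{equation}\label{eq:key}
M_\eta\Gup(u)\subseteq\Glo(M_\eta u)\qquad\text{for all }u\text{ and all }\eta>0.
\end{equation}

For $g\in\mathbb Q^2$ and rational $\eps>0$, let $\mathcal N_{g,\eps}$ be the set of $u$ with two properties: $g\in\Gup(u)$, and $g-\eps\one\notin\G_\theta(u')$ along some sequence with $\theta_1\to0$ and $u'\to u$. A diagonal argument shows that this set is closed. Let $\mathcal N$ be the union of these sets.

Choose $\eta_0>0$ such that $M_\eta g$ exceeds $g-\eps\one$ in both coordinates for $0<\eta<\eta_0$. If $u\in\mathcal N_{g,\eps}$, then \eqref{eq:key} gives $M_\eta g\in\Glo(M_\eta u)$. For $0<\eta<\eta_0$, the second property therefore fails at $M_\eta u$. So the sets $M_\eta\mathcal N_{g,\eps}$ with $0\le\eta<\eta_0$ are pairwise disjoint. They all have the same Lebesgue measure, and there are uncountably many, so this measure is zero. Also, for any $u$, distinct values of $\eta$ with $M_\eta u\in\mathcal N_{g,\eps}$ are at least $\eta_0$ apart. This proves both claims about the size of $\mathcal N$.

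Suppose $g_0\in\Gup(u)\setminus\Glo(u)$. For some rational $\eps>0$, we have $g_0-2\eps\one\notin\G_\theta(u')$ along a sequence as above. Take a rational $g$ with $g_0-\eps\one\le g\le g_0$. The guarantee sets are closed under lowering coordinates, so $u\in\mathcal N_{g,\eps}$. Hence $\Gup(u)=\Glo(u)$ for $u\notin\mathcal N$. Each guarantee set is the downward closure of a subset of a common bounded set. Equality of the upper and lower limits is therefore Hausdorff convergence.

It remains to identify the limit. We show that for every $u$,
\[
\Glo(u)\subseteq\G^*(u)\subseteq\Gup(u).
\]
If $g\in\G^*(u)$, then $M_\eta g\in\Gup(M_\eta u)$ by Proposition~\ref{prop:up}. The correspondence $\Gup$ has a closed graph, so letting $\eta\downarrow0$ gives $g\in\Gup(u)$. If $g\in\Glo(u)$ and $\eps>0$, then $g-\eps\one\in\Gup(M_{-\eta}u)$ for all small $\eta>0$. Proposition~\ref{prop:down} gives $M_\eta(g-\eps\one)\in\G^*(u)$. Since $\G^*(u)$ is closed, it contains $g$.
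\end{proof}

Inclusion \eqref{eq:key} holds without any genericity assumption. Whatever can be guaranteed along some sequence of long horizons can be guaranteed at all long horizons, once the players are slightly altruistic. Convergence can fail only where this monotone family of sets jumps.

\begin{corollary}[Frontiers and equilibrium domination]\label{cor:dom}
Let $u\notin\mathcal N$.
\begin{enumerate}
\item[(a)] Every Pareto optimal point of $\G^*(u)$ is the limit, as $\theta_1\to0$, of performances of correlated optimins. Conversely, every limit point of such performances is weakly Pareto optimal in $\G^*(u)$.
\item[(b)] Let $g$ be a limit of $\eps$-correlated equilibrium payoffs along some sequence with $\eps\to0$ and $\theta_1\to0$. Then $g\in\G^*(u)$. Hence, for every $\delta>0$ and every horizon with $\theta_1$ small enough, some correlated optimin has performance at least $g-\delta\one$.
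\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $g$ be Pareto optimal in $\G^*(u)$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:basic}(a), there are correlated optimins with performance at least $g-o(1)\one$. Their limit points lie in $\G^*(u)$ and weakly dominate $g$, so they equal $g$. Conversely, a limit point of correlated optimin performances lies in $\G^*(u)$. If it were strictly dominated there in both coordinates, the performances would eventually be dominated in $\G_\theta(u)$.

(b) Let $P$ be an $\eps$-correlated equilibrium of $u$ with payoff $w$, where $\eps>0$. Put $\eta=\sqrt\eps$. Consider a rule of $j$ that is admissible in the game $M_\eta u$, and let $y$ be the change it causes in the expected $u$-payoff. Then $y_j\le\eps$ and $(M_\eta y)_j\ge0$. Since
\[
y_j=(M_\eta y)_j\cosh\eta-(M_\eta y)_i\sinh\eta,
\]
we get $(M_\eta y)_i\ge-\eps/\sinh\eta\ge-\sqrt\eps$. Thus $M_\eta w-\sqrt\eps\,\one\in\G_\theta(M_\eta u)$. Passing to the limit gives $g\in\Gup(u)=\G^*(u)$. The last claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:basic}(a).
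\end{proof}

Part (b) covers uniform equilibrium payoffs and limits of discounted equilibrium payoffs. For generic payoffs, it turns any folk theorem for these notions into a guarantee in long finite games. For instance, with a single state every feasible and individually rational payoff is a uniform equilibrium payoff. By Proposition~\ref{prop:basic}(c), for almost every bimatrix game $\G^*(u)$ is then exactly the downward closure of these payoffs. \citet{radner1980} obtained cooperation in long finite games by disregarding small gains. Here they are all taken into account.

\section{Correlated optimin vs.\ correlated equilibrium: Sorin's game}

A given game need not be generic, so we treat \eqref{eq:sorin} directly. Its minmax vector in the nonabsorbing state is $(\frac12,\frac23)$ at every horizon \citep{sorin1986}.

\begin{proposition}\label{prop:sorin}
In the game \eqref{eq:sorin}, the only correlated equilibrium payoff of the $T$-stage game is $(\frac12,\frac23)$, for every $T$. As $\theta_1\to0$, the guarantee set converges to $\Sigma-\R_+^2$.
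\end{proposition}

\begin{proof}
For the first claim we use induction on $T$, and put $\alpha=1/T$. After an obedient play of $\aU$, the continuation is a correlated equilibrium and pays $(\frac12,\frac23)$ per stage. Each player can secure her part of this vector after a deviation too, if play has not been absorbed. So the first-stage distribution $x$ is a correlated equilibrium of
\[
\begin{array}{c|cc}
 & \aL & \aR\\ \hline
\aU & \big(\frac{1-\alpha}2,\frac{2+\alpha}3\big) & \big(\frac{1+\alpha}2,\frac{2-2\alpha}3\big)\\[2pt]
\aD & (1,0) & (0,2)
\end{array}
\]
This also holds for $T=1$. The four obedience constraints read
\[
\alpha x_{\aU\aR}\ge\alpha x_{\aU\aL}\ge2x_{\aD\aL}\ge2x_{\aD\aR}\ge\alpha x_{\aU\aR}.
\]
They all hold with equality, which determines $x$ and gives the payoff $(\frac12,\frac23)$.

For the second claim, every feasible payoff satisfies $2y_1+y_2\le2$. Proposition~\ref{prop:basic}(c) gives $\G_\theta(u)\subseteq\Sigma-\R_+^2$.

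Conversely, fix $z\in(\frac12,\frac23)$, and choose $\kappa>0$ with $(1-\kappa)(2-2z)>\frac23+2\kappa$. Until absorption, let the mediator recommend $\aD$ with probability $\kappa$ and, independently, $\aL$ with probability $z$. A deviator is held to his minmax value. Normalize the payoffs remaining at stage $t$ by $R_t$. Before absorption, the obedient payoff is a convex combination of $(1-z,z)$ and $(z,2-2z)$, and the first has weight at most $\theta_t/(\kappa R_t)$. Up to errors that vanish with $\theta_t/R_t$, the following comparisons hold.
\begin{itemize}
\item Player $2$ receives at least $(1-\kappa)(2-2z)$ by obeying and at most $\frac23+2\kappa$ by deviating.
\item When told $\aD$, player $1$ receives $z$ by obeying and at most $\frac12$ by deviating.
\end{itemize}
So for some $\delta>0$, neither deviation is admissible when $\theta_t/R_t\le\delta$. When told $\aU$, player $1$ may gain by switching to $\aD$. But player $2$ then receives $2-2z>z$, which is at least her obedient payoff. Thus $\ell_i(I_t)=0$ whenever $\theta_t/R_t\le\delta$. At the other stages $R_t\le\theta_1/\delta$, so the losses there vanish as $\theta_1\to0$. By \eqref{eq:stop}, the performance tends to $(z,2-2z)$. These points are dense in $\Sigma$, which proves the claim.
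\end{proof}

The plan in the proof is not an equilibrium, since player $1$ would like to absorb at once. As in Seven's one-stage example, the profitable deviation does not hurt the opponent.

\appendix

\section{Appendix: Scope of the theorem}

\begin{proposition}[Genericity is needed]
There is a finite two-player stochastic game whose $T$-stage guarantee sets do not converge.
\end{proposition}

\begin{proof}
Only player $2$'s first action matters, and the first stage pays $(0,0)$. Action $\aL$ leads to an absorbing state with payoff $(1,0)$. Action $\aR$ leads to a cycle of two states, with payoffs $(0,1),(0,-1),(0,1),\dots$.

If $T$ is odd, player $2$ is indifferent. Recommending $\aL$ then guarantees player $1$ the payoff $1-1/T$. If $T$ is even, switching from $\aL$ to $\aR$ gains $1/T$ and is admissible. Every plan then has $\pi_1=0$.
\end{proof}

Three restrictions should also be kept in mind. The proof uses the fact that there are two players, since with more players the response to a deviation must protect several of them at once. The mediator reveals recommendations stage by stage, and we make no claim about devices that reveal whole strategies in advance. Finally, the guarantee of each schedule is given by a finite backward induction, but we do not bound the number of steps needed to approximate $\G^*(u)$.

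\end{document}
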